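\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\zb}{\overline{z}}
\newcommand{\zh}{\widehat{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{Decentralized Control of Constrained Linear Systems via Contracts with Tight Approximation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon decentralized control of a linear system with ellipsoidally bounded disturbances, polyhedral constraints, an expected quadratic cost, and an arbitrary pattern of state measurements. Lin and Bitar showed that feasible affine policies for such problems can be sought by a semidefinite program that co-optimizes the policy with an ellipsoidal contract. Their result gives no a priori bound on the resulting conservatism. We construct a semidefinite program for which such a bound holds. The bound is stated in terms of the \emph{defect} of an affine policy, which is the relative error with which the disturbance can be reconstructed from shared measurements. The defect is zero under partially nested information. Every feasible point of the program yields a feasible policy and an upper bound on its closed-loop cost. Conversely, consider any affine policy with defect at most $\delta<1$ that remains feasible when the disturbance set is enlarged by $(1+\delta)/(1-\delta)$. The program represents this policy and overestimates its cost by a factor of at most $1/(1-\delta^2)$. For symmetric constraints, a second program reduces the enlargement to $1/\sqrt{1-\delta^2}$. For every $\delta\in(0,1)$, we prove that achieving a smaller constant in place of any one of these three is NP-hard, even if nonlinear policies are allowed.
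\end{abstract}

\section{Introduction}

This paper asks how much performance must be given up to design decentralized controllers by convex programming. The setting is a network of linear subsystems that must satisfy hard state and input constraints over a finite horizon. When information is partially nested, the design problem has a convex reformulation \cite{HoChu}. Otherwise, controllers can use their actions to signal to one another, and the problem is intractable in general \cite{Witsenhausen,Tsitsiklis}. A convex inner approximation restores tractability, but it may discard every good policy. Our aim is an inner approximation whose loss is bounded in advance, by a bound that no efficient method can improve.

\emph{Related Literature: \ }
Contract-based methods treat coupling signals as disturbances confined to sets that are optimized along with the policy \cite{Trodden,Darivianakis,Ghasemi}. The closest work is that of Lin and Bitar \cite{LB,LB2}, who apply this treatment only to the states that cause informational coupling. Their main result \cite[Prop.~2]{LB} is a semidefinite program whose feasible points yield feasible policies. Its objective is the cost of a surrogate system, and its suboptimality is assessed a posteriori using the relaxation in \cite{LBrelax}. As Example~\ref{ex:LB} shows, it can be infeasible under arbitrarily weak coupling, even when some affine policy tolerates arbitrarily large disturbances.

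A second line of work obtains convex restrictions from algebraic conditions on the controller \cite{FK,SI}. In particular, sparsity invariance \cite{SI} writes the gain as a quotient of two structured factors that satisfy an affine equation. Robust system level synthesis \cite{MWA,SLS} allows a residual in that equation and controls it by a small-gain argument, which introduces a loss of first order in the residual. Suboptimality bounds are also known for problems without hard constraints, either through a convex surrogate objective \cite{DTF} or as the communication radius grows \cite{Shin,Zhou}. We are not aware of an earlier guarantee for the constrained problem of \cite{LB} that is matched by a hardness result.

\emph{Contribution: \ }
We assign to each affine policy a \emph{defect} in $[0,1]$, which measures how far its closed loop is from permitting exact disturbance reconstruction. Under the assumptions of \cite{LB}, we give semidefinite programs that certify both feasibility and the true closed-loop cost. They compete with every affine policy that has defect at most $\delta<1$ and is feasible for an enlarged disturbance set, with the following factors (Theorems~\ref{thm:main} and~\ref{thm:sym}).
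\begin{center}
\begin{tabular}{lcc}
\hline
Constraints & Enlargement of the disturbance set & Cost factor\\
\hline
Polyhedral & $(1+\delta)/(1-\delta)$ & $1/(1-\delta^2)$\\
Symmetric polyhedral & $1/\sqrt{1-\delta^2}$ & $1/(1-\delta^2)$\\
\hline
\end{tabular}
\end{center}
The programs do not require knowledge of $\delta$, and the factors have no further dependence on the horizon, the dimensions, or the graph. For every $\delta\in(0,1)$, improving any entry of the table is NP-hard (Theorem~\ref{thm:hard}). The programs also accept a reference matrix as a parameter. With a suitable reference, the first one recovers any given feasible affine policy at its exact cost, including any policy produced by \cite{LB}.

Several ingredients are borrowed. The structured factorization follows \cite{SI,LB}, and the description of the closed loop through a residual follows \cite{MWA,SLS}. The tangent inequality in Lemma~\ref{lem:sandwich}(i) underlies dilated matrix inequalities \cite{OBG}, and its use around a reference controller appears in \cite{KK}. Our scaling of the nominal trajectory is a Charnes--Cooper substitution \cite{CC}. The use of two-prover games to prove hardness of quadratic and norm maximization is also known \cite{BR,Brieden}. What is new is the combination of these ingredients into programs with the stated guarantees, and the proof that those guarantees are optimal.

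\emph{Notation: \ }
We write $(x,u)$ for vector concatenation, $e_i$ for the $i$th standard basis vector, and $\|\cdot\|$ for the Euclidean or spectral norm. For $S\succ0$, we set $\|y\|_S:=\|S^{-1/2}y\|$. The induced matrix norm is $\|\Delta\|_S=\|S^{-1/2}\Delta S^{1/2}\|$. For a matrix $Z$ acting on trajectories, $Z(t,s)$ is its block for times $(t,s)$, and $[Z(t,s)]_{jk}$ is the sub-block for subsystems $(j,k)$. We call $Z$ \emph{causal} if $Z(t,s)=0$ for $s>t$.

\section{Problem Formulation}

We adopt the model of \cite{LB}.

\subsection{System Model}

The subsystems $i=1,\dots,N$ evolve according to
\[
x_i(t+1)=\sum_{j=1}^N\big(A_{ij}(t)x_j(t)+B_{ij}(t)u_j(t)\big)+w_i(t),\qquad t=0,\dots,T-1.
\]
Put $w(-1):=x(0)$, and form the trajectories $x:=(x(0),\dots,x(T))$, $u:=(u(0),\dots,u(T-1))$, and $w:=(w(-1),\dots,w(T-1))$. Both $x$ and $w$ have dimension $N_x$. Let $\Ac$ and $\Bc$ have $(t+1,t)$ blocks $A(t)$ and $B(t)$, respectively, and zero blocks elsewhere. With $z:=(x,u)$, the dynamics read
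\[
Hz=w,\qquad H:=\bmat{I-\Ac&-\Bc}.
\]

\subsection{Disturbance Model}

The random vector $w$ has mean zero, second moment $M\succ0$, and support $\Wc:=\{w\mid\|w\|_\Sigma\le1\}$, where $\Sigma\succ0$.

\subsection{System Constraints}

The trajectories must satisfy the $m$ inequalities
\begin{equation}\label{eq:con}
Fz+F_ww\le g\qquad\forall w\in\Wc.
\end{equation}
We call the constraints \emph{symmetric} if they are given in the componentwise form
\begin{equation}\label{eq:symcon}
|Fz+F_ww|\le g\qquad\forall w\in\Wc,
\end{equation}
with $g\ge0$. This is a special case of \eqref{eq:con} with $2m$ rows.

\subsection{Information Structure}

A directed graph specifies who measures what. Let $V^+(j)$ be the set of subsystems that measure the state of subsystem $j$. The set $\Gamma$ of admissible policies consists of those for which each $u_i(t)$ is a measurable function of $\{x_j(s)\mid s\le t,\ i\in V^+(j)\}$.

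\subsection{Decentralized Control Design}

The problem is to minimize
\[
J:=\EE[z^\top Rz],\qquad R:=\operatorname{diag}(R_x,R_u)\succeq0,
\]
over the \emph{feasible} policies, namely those in $\Gamma$ that satisfy the constraints.

Let $\Qc$ be the space of causal gains $K$ such that $[K(t,s)]_{ij}=0$ whenever $i\notin V^+(j)$. Every admissible affine policy can be written as $u=\overline u+K(x-\overline x)$, where $K\in\Qc$ and the nominal trajectory $\zb=(\overline x,\overline u)$ satisfies $H\zb=0$. We identify the policy with the pair $(\zb,K)$. Its closed loop is
\[
z=\zb+\Psi_Kw,\qquad \Psi_K:=\bmat{I\\K}\Phi_K,\qquad \Phi_K:=(I-\Ac-\Bc K)^{-1},
\]
and its cost is
\begin{equation}\label{eq:cost}
J(\zb,K)=\Tr\big(R(\zb\,\zb^\top+\Psi_KM\Psi_K^\top)\big).
\end{equation}
For $\rho\ge1$, we call the policy \emph{$\rho$-feasible} if it satisfies the constraints for all $w\in\rho\Wc$. Under \eqref{eq:con}, this means that for every $i$,
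\begin{equation}\label{eq:rhofeas}
e_i^\top F\zb+\rho\,\sigma_i(K)\le g_i,\qquad \sigma_i(K):=\|\Sigma^{1/2}(F\Psi_K+F_w)^\top e_i\|.
\end{equation}
Under \eqref{eq:symcon}, the first term is replaced by its absolute value.

\section{Information Decomposition}

Partially nested problems are convex because the controllers can reconstruct the relevant disturbances. In this section, we split the disturbance into an estimate computed from shared measurements and an error. The size of the error will govern all of our guarantees.

\subsection{Shared Filters}

Write $j\sqsubseteq k$ if $V^+(j)\subseteq V^+(k)$, that is, if every subsystem that measures $x_j$ also measures $x_k$. Define
\[
\Zc:=\big\{Z\in\RR^{N_x\times N_x}\ \big|\ Z\text{ is causal, and }[Z(t,s)]_{jk}=0\text{ if }t<T\text{ and }j\not\sqsubseteq k\big\}.
\]
For $G\in\Zc$ and $t<T$, the $j$th component of $Gx$ at time $t$ can be computed by every subsystem that measures $x_j$. The last block row is unrestricted because no input is applied at time $T$. The following is a variant of the invariance results in \cite{SI} and \cite[Lemma~4]{LB}.

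\begin{lemma}\label{lem:algebra}
The subspace $\Zc$ contains $I$, is closed under products, and contains the inverse of each of its invertible elements. If $Q\in\Qc$ and $Z\in\Zc$, then $QZ\in\Qc$.
\end{lemma}

\begin{proof}
Closure under products follows from causality and the transitivity of $\sqsubseteq$. The inverse of a matrix is a polynomial in that matrix. Finally, if $[Q(t,s)]_{ij}[Z(s,r)]_{jk}\ne0$, then $r\le s\le t<T$ and $i\in V^+(j)\subseteq V^+(k)$.
\end{proof}

\subsection{The Defect of a Policy}

Fix an invertible \emph{reference matrix} $\Theta\in\RR^{N_x\times N_x}$. The default choice is $\Theta=I$.

\begin{definition}[Defect]
The defect of a gain $K\in\Qc$, and of any affine policy with this gain, is
\[
\delta_\Theta(K):=\min_{G\in\Zc}\ \max_{S\in\{\Sigma,M\}}\ \|I-\Theta^{-1}G\Phi_K\|_S.
\]
\end{definition}

Thus $\delta_I(K)$ is the smallest relative error with which a shared filter $G(x-\overline x)$ estimates $w$ in closed loop. The minimum is attained because it is the distance from a point to a subspace. Taking $G=0$ shows that it is at most one.

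To bound the defect from the problem data, we isolate the links that violate nestedness. Obtain $\Ac^c$ from $\Ac$ by keeping only the blocks $A_{jk}(t)$ with $j\not\sqsubseteq k$. Obtain $\Bc^c$ from $\Bc$ by keeping only the blocks $B_{jk}(t)$ for which subsystem $k$ measures some $x_l$ with $j\not\sqsubseteq l$. Both matrices vanish exactly when there are no information-coupling states in the sense of \cite[Sec.~III]{LB}. As in that paper, we call this case \emph{partially nested}.

\begin{lemma}\label{lem:defect}
The defect has the following properties.
\begin{enumerate}
\item[(i)] For every $K\in\Qc$, we have $\delta_I(K)\le\max_{S\in\{\Sigma,M\}}\|(\Ac^c+\Bc^cK)\Phi_K\|_S$. In particular, $\delta_I(K)=0$ under partially nested information.
\item[(ii)] Suppose that $M$ is a multiple of $\Sigma$, and that the constraints confine $\Ac^cx+\Bc^cu$ to a fixed translate of $\delta\Wc$. Then every feasible affine policy has $\delta_I(K)\le\delta$.
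\item[(iii)] If $\Sigma$ and $M$ are block diagonal in time, then $\delta_I(K)<1$ for every $K\in\Qc$.
\item[(iv)] If $\Theta=\Phi_K$, then $\delta_\Theta(K)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $G:=I-(\Ac-\Ac^c)-(\Bc-\Bc^c)K$ lies in $\Zc$ by construction, and $G\Phi_K=I+(\Ac^c+\Bc^cK)\Phi_K$.

(ii) Subtracting the values of $\Ac^cx+\Bc^cu$ at $w$ and $-w$ gives $2(\Ac^c+\Bc^cK)\Phi_Kw\in2\delta\Wc$ for all $w\in\Wc$. The two induced norms coincide, so (i) applies.

(iii) For $S\in\{\Sigma,M\}$, the matrix $Y:=S^{-1/2}\Phi_KS^{1/2}$ is causal with identity diagonal blocks. Let $\Xi:=\operatorname{diag}(I,rI,\dots,r^TI)$, which commutes with $S$. Since $\Xi Y\Xi^{-1}\to I$ as $r\downarrow0$, for small $r$ and both choices of $S$ we have
\[
\Xi^2Y+Y^\top\Xi^2=\Xi\big(\Xi Y\Xi^{-1}+(\Xi Y\Xi^{-1})^\top\big)\Xi\succ0.
\]
Hence $\|I-\tau\Xi^2Y\|<1$ for small $\tau>0$. Take $G=\tau\Xi^2$.

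(iv) Take $G=I$.
\end{proof}

\section{Decentralized Control Design via Contracts}

In \cite{LB}, the fictitious disturbance varies independently of the true one, so the dependence between a measurement and the disturbance that produced it is lost. We retain this dependence by expressing the state, the input, and the disturbance through a single signal. The contract is then placed on that signal.

\subsection{Change of Variables}

For $Z\in\Zc$ and $Q\in\Qc$, define
\begin{equation}\label{eq:PDC}
P:=\bmat{Z\\Q}\Theta,\qquad D:=HP,\qquad C:=FP+F_wD.
\end{equation}
All three matrices are linear in $(Z,Q)$.

\begin{lemma}\label{lem:change}
The matrix $D$ is invertible if and only if $Z$ is. In that case, $K:=QZ^{-1}$ belongs to $\Qc$, and
\[
D^{-1}=\Theta^{-1}Z^{-1}\Phi_K,\qquad \Psi_K=PD^{-1},\qquad F\Psi_K+F_w=CD^{-1}.
\]
\end{lemma}

\begin{proof}
The matrix $D\Theta^{-1}=(I-\Ac)Z-\Bc Q$ is causal and has the same diagonal blocks as $Z$. This proves the first claim. Lemma~\ref{lem:algebra} gives $K\in\Qc$, and the identities follow from $D=\Phi_K^{-1}Z\Theta$.
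\end{proof}

\subsection{Assume-Guarantee Contracts}

In terms of the signal $\xi:=D^{-1}w$, the closed loop of $(\zb,K)$ satisfies
\begin{equation}\label{eq:xi}
z=\zb+P\xi,\qquad Fz+F_ww=F\zb+C\xi.
\end{equation}
We will enforce the constraints under the assumption that $\xi\in\lambda^{-1}\Wc$ for a scalar $\lambda>0$. The corresponding contract set for the state is the ellipsoid $\overline x+\lambda^{-1}Z\Theta\Wc$. A linear matrix inequality guarantees the assumption.

\begin{lemma}\label{lem:contract}
If $\lambda>0$ and $D\Sigma+\Sigma D^\top\succeq2\lambda\Sigma$, then $D$ is invertible and $D^{-1}\Wc\subseteq\lambda^{-1}\Wc$.
\end{lemma}

\begin{proof}
Evaluating the inequality at $\Sigma^{-1}\xi$ gives
$\lambda\|\xi\|_\Sigma^2\le\xi^\top\Sigma^{-1}D\xi\le\|\xi\|_\Sigma\|D\xi\|_\Sigma$ for every $\xi$.
\end{proof}

\subsection{Two-Sided Bounds on the Closed Loop}

For $S\succ0$, define
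\[
L_S(D):=DS+SD^\top-S,\qquad U_S(D):=SD^\top S^{-1}DS.
\]
The quadratic map $U_S$ describes the closed loop exactly. Indeed, for invertible $D$ and any matrix $Y$ of compatible size,
\begin{equation}\label{eq:U}
(YS)\,U_S(D)^{-1}(YS)^\top=(YD^{-1})\,S\,(YD^{-1})^\top.
\end{equation}
The next lemma bounds the loss from replacing $U_S$ by the affine map $L_S$.

\begin{lemma}\label{lem:sandwich}
Let $S\succ0$.
\begin{enumerate}
\item[(i)] For every $D$, we have $L_S(D)\preceq U_S(D)$. If $L_S(D)\succeq0$, then $D$ is invertible.
\item[(ii)] If $D=(I-\Delta)^{-1}$ with $\|\Delta\|_S\le\delta<1$, then
\[
L_S(D)\succeq(1-\delta^2)\,U_S(D),\qquad DS+SD^\top\succeq\frac{2}{1+\delta}\,S.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $D$ by $S^{-1/2}DS^{1/2}$ and applying a congruence, we may assume $S=I$. Then
\[
U_I(D)-L_I(D)=(D-I)^\top(D-I)\succeq0.
\]
If $D+D^\top\succeq I$, then $D$ has trivial kernel. This proves (i).

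In (ii), we have $D-I=\Delta D$, so the displayed difference is at most $\delta^2D^\top D$. This is the first inequality. Since $\|D^{-1}\|\le1+\delta$, it implies
\[
D+D^\top\succeq I+(1-\delta^2)D^\top D\succeq\Big(1+\frac{1-\delta^2}{(1+\delta)^2}\Big)I=\frac{2}{1+\delta}I.\qedhere
\]
\end{proof}

\section{Policy-Contract Optimization}

We now combine these lemmas into semidefinite programs of polynomial size and prove their guarantees.

\subsection{Semidefinite Programming Approximation}

With $P,D,C$ as in \eqref{eq:PDC}, consider the program
\begin{subequations}\label{opt:main}
\begin{align}
\text{minimize}\quad&\Tr(RX)\nonumber\\
\text{subject to}\quad&Z\in\Zc,\quad Q\in\Qc,\quad H\zh=0,\label{eq:a}\\
&D\Sigma+\Sigma D^\top\succeq2\lambda\Sigma,\label{eq:b}\\
&\|\Sigma^{1/2}C^\top e_i\|\le e_i^\top(\lambda g-F\zh),\qquad i=1,\dots,m,\label{eq:c}\\
&\bmat{X&PM&\zh\\MP^\top&L_M(D)&0\\\zh^\top&0&2\lambda-1}\succeq0.\label{eq:d}
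\end{align}
\end{subequations}
The variables are $Z$, $Q$, the symmetric matrix $X$, the vector $\zh$, and the scalar $\lambda$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let the constraints be of the form \eqref{eq:con}, and let $\Theta$ be invertible.
\begin{enumerate}
\item[(i)] Every feasible point of \eqref{opt:main} yields a feasible affine policy $(\zb,K)=(\zh/\lambda,\,QZ^{-1})$, and $J(\zb,K)\le\Tr(RX)$.
\item[(ii)] Let $(\zb,K)$ be a $\frac{1+\delta}{1-\delta}$-feasible affine policy with $\delta_\Theta(K)\le\delta<1$. Then some feasible point of \eqref{opt:main} yields this policy and has objective value $J(\zb,K)/(1-\delta^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Constraint \eqref{eq:d} forces $\lambda\ge1/2$. By \eqref{eq:b} and Lemmas~\ref{lem:change} and~\ref{lem:contract}, the policy is well defined and admissible, and $\xi\in\lambda^{-1}\Wc$ whenever $w\in\Wc$. By \eqref{eq:xi} and \eqref{eq:c},
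\[
e_i^\top(Fz+F_ww)\le\lambda^{-1}\big(e_i^\top F\zh+\|\Sigma^{1/2}C^\top e_i\|\big)\le g_i.
\]
Thus the policy is feasible.

Since $L_M(D)\preceq U_M(D)$ and $2\lambda-1\le\lambda^2$, inequality \eqref{eq:d} remains true when its last two diagonal blocks are replaced by $U_M(D)\succ0$ and $\lambda^2$. A Schur complement and \eqref{eq:U} give $X\succeq\Psi_KM\Psi_K^\top+\zb\,\zb^\top$. The cost bound follows from \eqref{eq:cost}.

(ii) Let $G\in\Zc$ attain the defect, and put $\Delta:=I-\Theta^{-1}G\Phi_K$. Since $\|\Delta\|_\Sigma<1$, the matrix $G$ is invertible. Set
\[
Z:=G^{-1},\quad Q:=KZ,\quad \lambda:=\frac1{1+\delta},\quad \zh:=\lambda\zb,\quad X:=\frac{\Psi_KM\Psi_K^\top+\zb\,\zb^\top}{1-\delta^2}.
\]
This point yields $(\zb,K)$ and has the stated objective value. Lemma~\ref{lem:algebra} gives \eqref{eq:a}. Lemma~\ref{lem:change} gives $D=(I-\Delta)^{-1}$, so \eqref{eq:b} follows from Lemma~\ref{lem:sandwich}(ii).

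Next, $C=(F\Psi_K+F_w)D$ and $\|D\|_\Sigma\le1/(1-\delta)$. By \eqref{eq:rhofeas},
\[
\|\Sigma^{1/2}C^\top e_i\|\le\frac{\sigma_i(K)}{1-\delta}=\lambda\,\frac{1+\delta}{1-\delta}\,\sigma_i(K)\le\lambda\,e_i^\top(g-F\zb),
\]
which is \eqref{eq:c}.

Finally, $2\lambda-1=(1-\delta^2)\lambda^2$. If $L_M(D)$ is replaced by $(1-\delta^2)U_M(D)$ in \eqref{eq:d}, the last two diagonal blocks are positive definite, and their Schur complement is zero by \eqref{eq:U}. Lemma~\ref{lem:sandwich}(ii) then gives \eqref{eq:d} itself.
\end{proof}

Setting $\delta=0$ and using Lemma~\ref{lem:defect}(i) and (iv), we obtain two cases in which nothing is lost.

\begin{corollary}\label{cor:exact}
Under partially nested information, the optimal value of \eqref{opt:main} with $\Theta=I$ equals the infimum of $J$ over feasible affine policies. Under any information structure, if $(\zb_0,K_0)$ is a feasible affine policy, then \eqref{opt:main} with $\Theta=\Phi_{K_0}$ is feasible and has optimal value at most $J(\zb_0,K_0)$.
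\end{corollary}

\subsection{Symmetric Constraints}

Under symmetric constraints, the nominal trajectory can be taken to be zero. The constraints can then be treated in the same way as the cost:
\begin{equation}\label{opt:sym}
\begin{aligned}
\text{minimize}\quad&\Tr(RX)\\
\text{subject to}\quad&Z\in\Zc,\quad Q\in\Qc,\quad\bmat{X&PM\\MP^\top&L_M(D)}\succeq0,\\
&\bmat{g_i^2&e_i^\top C\Sigma\\\Sigma C^\top e_i&L_\Sigma(D)}\succeq0,\qquad i=1,\dots,m.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:sym}
Let the constraints be of the form \eqref{eq:symcon}, and let $\Theta$ be invertible.
\begin{enumerate}
\item[(i)] Every feasible point of \eqref{opt:sym} yields a feasible policy $u=QZ^{-1}x$ with cost at most $\Tr(RX)$.
\item[(ii)] Let $(\zb,K)$ be a $(1-\delta^2)^{-1/2}$-feasible affine policy with $\delta_\Theta(K)\le\delta<1$. Then some feasible point of \eqref{opt:sym} yields $u=Kx$ and has objective value at most $J(\zb,K)/(1-\delta^2)$.
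\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:sandwich}(i), $D$ is invertible, and the inequalities remain true with $U_S$ in place of $L_S$. Let $K=QZ^{-1}$. Schur complements, \eqref{eq:U}, and Lemma~\ref{lem:change} give $X\succeq\Psi_KM\Psi_K^\top$ and $g_i^2\ge\sigma_i(K)^2$.

(ii) Choose $Z$ and $Q$ as in the proof of Theorem~\ref{thm:main}(ii), and let $X:=\Psi_KM\Psi_K^\top/(1-\delta^2)$. By Lemma~\ref{lem:sandwich}(ii) and \eqref{eq:U}, the inequality involving $X$ holds. For the same reason, the $i$th constraint inequality holds with $\sigma_i(K)^2/(1-\delta^2)$ in place of $g_i^2$. This number is at most $g_i^2$ by hypothesis. The bound on the objective follows from \eqref{eq:cost}.
\end{proof}

The comparison policy need not have any constraint margin, provided that a second policy has one.

\begin{corollary}
Under \eqref{eq:symcon}, consider a feasible affine policy with cost $J_1$ and a $\kappa$-feasible affine policy with cost $J_2$, where $\kappa>1$. Suppose that both have defect at most $\delta$, and that $\theta:=\delta^2/(1-\kappa^{-2})\le1$. Then \eqref{opt:sym} is feasible, with optimal value at most $\big((1-\theta)J_1+\theta J_2\big)/(1-\delta^2)$.
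\end{corollary}

\begin{proof}
Construct $(Z,Q,X)$ for each policy as in the preceding proof, and average the two points with weights $1-\theta$ and $\theta$. The average satisfies the inequality involving $X$. It satisfies the $i$th constraint inequality with upper left entry $g_i^2(1-\theta+\theta\kappa^{-2})/(1-\delta^2)=g_i^2$.
\end{proof}

\subsection{Comparison with Independent Fictitious Disturbances}

The policies produced by \cite[Prop.~2]{LB} are affine in measured states and reconstructed disturbances. By induction on time, they are affine state-feedback policies in $\Gamma$. Corollary~\ref{cor:exact} therefore shows that \eqref{opt:main}, with such a policy as its reference, does at least as well as that policy. We do not claim this for every choice of $\Theta$. In the other direction, the approximation in \cite{LB} admits no analogue of Theorem~\ref{thm:main}(ii).

\begin{example}\label{ex:LB}
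Take two scalar subsystems, each measuring only its own state. Let $T=2$, and let $w$ be uniform on the unit ball. Let $A_{21}(0)=\eps\in(0,1)$, with all other system coefficients zero. Impose the constraint $|u_2(1)-x_2(1)|\le1/2$. The policy $u_2(1)=x_2(1)$ is $\rho$-feasible for every $\rho$, and $G=I$ shows that $\delta_I(K)\le\eps$. Hence \eqref{opt:main} and \eqref{opt:sym} are feasible with $\Theta=I$.

In the formulation of \cite{LB}, $x_2$ is an information-coupling state for subsystem 2. The surrogate input $\widetilde u_2(1)$ therefore depends only on the fictitious disturbance. With that disturbance held fixed, the surrogate state $\widetilde x_2(1)=\eps x_1(0)+w_2(0)$ takes both values $\pm1$. The problem in \cite[Prop.~1]{LB} is thus infeasible for every nonempty contract set, and so is the semidefinite program in \cite[Prop.~2]{LB}.
\end{example}

\section{Tightness of the Guarantees}

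In this section, we show that the constants in Theorems~\ref{thm:main} and~\ref{thm:sym} cannot be improved efficiently. Throughout, $\Theta=I$. The instances that we construct have rational data $(\Ac,\Bc,\Sigma,M,F,F_w,g,R)$ and an explicit disturbance law.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$. In each case below, it is NP-hard to distinguish the two alternatives, even when every subsystem measures only its own state.
\begin{enumerate}
\item[(a)] Fix $\kappa\ge1$ and $1\le c<1/(1-\delta^2)$. The constraints are symmetric, and a number $J_0>0$ is given. Either some $\kappa$-feasible affine policy has defect at most $\delta$ and cost at most $J_0$, or every feasible policy in $\Gamma$ has cost greater than $cJ_0$.
\item[(b)] Fix $1\le\rho<1/\sqrt{1-\delta^2}$. The constraints are symmetric. Either some $\rho$-feasible affine policy has defect at most $\delta$, or no policy in $\Gamma$ is feasible.
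\item[(c)] Fix $1\le\rho<(1+\delta)/(1-\delta)$. The constraints are of the form \eqref{eq:con}. The alternatives are as in (b).
\end{enumerate}
\end{theorem}

Consider any polynomial-time method that either reports failure or returns a feasible policy with a valid bound on its cost. If it met our guarantees with a smaller constant in any position, it would decide one of these problems. By (a), the cost factor cannot be improved even in exchange for an arbitrarily large constant enlargement of the disturbance set.

All inequalities between the constants are strict. By slightly decreasing $\delta$ and increasing $\rho$ and $\kappa$, we may assume in the proof that these numbers are rational.

\subsection{A Polytope from Label Cover}

A Label Cover instance consists of a bipartite graph with $\ell$ edges, a label set $[k]:=\{1,\dots,k\}$, and a map $\pi_e:[k]\to[k]$ for each edge $e=(\alpha,\beta)$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of the left vertex $\alpha$ to the label of the right vertex $\beta$. We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz}.

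\emph{For every $\eps>0$, there is a constant $k$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges (yes-instances) from instances where every labeling satisfies at most $\eps\ell$ edges (no-instances).}

We may assume that $k$ is a power of two, by adding labels $a$ with $\pi_e(a):=\pi_e(1)$.

Let $\Pc$ be the set of vectors $q$, with one block $q_\alpha\in\RR^k$ for each vertex on either side, such that
\[
\|q_\alpha\|_1\le1\ \text{ for all vertices }\alpha,\qquad q_{\beta,b}=\sum_{a:\,\pi_e(a)=b}q_{\alpha,a}\ \text{ for all }e=(\alpha,\beta),\ b\in[k].
\]
Since $k$ is constant, $\Pc$ is described by polynomially many symmetric inequalities. Let $n:=\ell k$, and let $\Lambda q\in\RR^n$ list the block $q_\beta$ once for each edge $(\alpha,\beta)$.

\begin{lemma}\label{lem:LC}
For a yes-instance, $\Pc$ contains a point $q^*$ whose blocks are standard basis vectors, and $\|\Lambda q^*\|^2=\ell$. For a no-instance, $\|\Lambda q\|^2\le\eps\ell$ for all $q\in\Pc$.
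\end{lemma}

\begin{proof}
For the first claim, encode a satisfying labeling. For the second, label the vertices independently, giving vertex $\alpha$ the label $a$ with probability at least $|q_{\alpha,a}|$. An edge $e=(\alpha,\beta)$ is satisfied with probability at least
\[
\sum_b|q_{\beta,b}|\sum_{a:\,\pi_e(a)=b}|q_{\alpha,a}|\ \ge\ \|q_\beta\|^2.
\]
Summing over the edges proves the claim.
\end{proof}

\subsection{Symmetric Constraints}

Parts (a) and (b) use a signaling problem in the spirit of \cite{Witsenhausen}, with $N=T=2$. The state $x_1$ and the input $u_2$ are scalar, $x_2(t)\in\RR^n$, and
\begin{align*}
x_1(1)&=x_1(0)+w_1(0),&x_2(1)&=\Lambda u_1(0)+w_2(0),\\
x_1(2)&=x_1(1)-u_2(1)+w_1(1),&x_2(2)&=w_2(1).
\end{align*}
Write $\omega:=x_1(0)$, $\nu:=w_2(0)$, and $\chi:=\delta^2/(1-\delta^2)$. Each $S\in\{\Sigma,M\}$ will be diagonal, with entry $S_\omega$ for $\omega$ and a common entry $S_\nu$ for the coordinates of $\nu$. It will also satisfy
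\begin{equation}\label{eq:snr}
\ell S_\omega/S_\nu\le\chi.
\end{equation}
The remaining diagonal entries of $\Sigma$ are one.

For a yes-instance, let $y:=\Lambda q^*$, and consider the policy
\begin{equation}\label{eq:yes}
u_1(0)=q^*\omega,\qquad u_2(1)=\delta^2y^\top x_2(1)/\ell,
\end{equation}
with all other inputs zero. It gives
\begin{equation}\label{eq:err}
\omega-u_2(1)=(1-\delta^2)\omega-\delta^2y^\top\nu/\ell.
\end{equation}
To bound its defect, let $Gx$ have the following components: $x(0)$ at time $0$; $x_1(1)-x_1(0)$ and $(I-\delta^2yy^\top/\ell)x_2(1)$ at time $1$; and the last block of $\Phi_K^{-1}x$ at time $2$. Then $G\in\Zc$. The error $w-Gx$ vanishes except in the coordinates of $\nu$, where it equals $-y(\omega-u_2(1))$. By \eqref{eq:snr} and \eqref{eq:err},
\[
\|I-G\Phi_K\|_S^2=\frac{\ell}{S_\nu}\Big((1-\delta^2)^2S_\omega+\frac{\delta^4S_\nu}{\ell}\Big)\le(1-\delta^2)^2\chi+\delta^4=\delta^2.
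\]
Thus \eqref{eq:yes} has defect at most $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Let $\Sigma_\omega=2$ and $\Sigma_\nu=14n\ell/\chi$. The cost is $\EE[x_1(2)^2]$, and the only constraint is $u_1(0)\in2\kappa\Pc$.

Define a law $\mu$ as follows. The variable $\omega$ is uniform on $\{-1,1\}$. Independently, the coordinates of $\nu$ are i.i.d.\ with density $\varphi^2$, where
\[
\varphi(v):=\sqrt{\tfrac{15}{16h}}\,\max\{0,\,1-v^2/h^2\},\qquad h^2:=7\ell/\chi.
\]
All other coordinates of $w$ are zero. Direct integration gives
\[
\int v^2\varphi^2=\frac{\ell}{\chi},\qquad\int\varphi\varphi'=0,\qquad\int(\varphi')^2=\frac{5}{2h^2}.
\]
The law $\mu$ is supported in $\Wc$, since $1/2+nh^2/\Sigma_\nu=1$. Let $w$ have law $\mu$ with probability $1-\tau$, and be uniform on $\Wc$ with probability $\tau$, where $\tau\in(0,1)$ is rational. Then $w$ has mean zero and support $\Wc$. The uniform law has second moment $\Sigma/(N_x+2)$, with $N_x=3n+3$. The second moments of both components satisfy \eqref{eq:snr}, so $\Sigma$ and $M$ do as well.

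For a yes-instance, policy \eqref{eq:yes} is $\kappa$-feasible because $|\omega|\le2\kappa$ on $\kappa\Wc$. By \eqref{eq:err}, its cost under $\mu$ is $(1-\delta^2)^2+\delta^4/\chi=1-\delta^2$. Since $\delta^4/\chi\le1/4$, its cost under the uniform law is
\[
\frac{2(1-\delta^2)^2+14n\delta^4/\chi+2}{3n+5}\le2.
\]
Its total cost is therefore at most $J_0:=1-\delta^2+2\tau$.

For a no-instance, take any feasible policy, and let $y_\pm$ be the values of $\Lambda u_1(0)$ at $\omega=\pm1$. Lemma~\ref{lem:LC} gives $\|y_+-y_-\|\le4\kappa\sqrt{\eps\ell}$. Under $\mu$, the input $u_2(1)$ is a function of $x_2(1)$ alone. Given $\omega=\pm1$, the density of $x_2(1)$ is $p_\pm=p(\cdot-y_\pm)$, where $p$ is the density of $\nu$. Since $(1-v)^2+(1+v)^2\ge2$ for all real $v$,
\[
\EE_\mu[x_1(2)^2]\ge\int\min\{p_+,p_-\}=1-\tfrac12\|p_+-p_-\|_{L^1}\ge1-\|\sqrt{p_+}-\sqrt{p_-}\|_{L^2},
\]
where the last step is the Cauchy--Schwarz inequality. The function $\sqrt p$ is Lipschitz and compactly supported. Integrating its derivative along the translation gives
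\[
\|\sqrt{p_+}-\sqrt{p_-}\|_{L^2}\le\|(y_+-y_-)^\top\nabla\sqrt p\,\|_{L^2}=\|y_+-y_-\|\sqrt{\frac{5}{2h^2}}\le3\kappa\sqrt{\chi\eps}.
\]
The cost is thus at least $(1-\tau)(1-3\kappa\sqrt{\chi\eps})$. Because $c(1-\delta^2)<1$, this exceeds $cJ_0$ for sufficiently small constants $\tau$ and $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Let $\Sigma_\omega=1$, $\Sigma_\nu=\ell/\chi$, and $R=0$, and let $w$ be uniform on $\Wc$. Then \eqref{eq:snr} holds. Choose rationals $g_0$ and $r$ with $\rho\sqrt{1-\delta^2}\le g_0<r<1$, and choose $\eps\le(1-r^2)/(\rho^2\chi)$. Impose
\[
u_1(0)\in\rho\Pc,\qquad|x_1(0)-u_2(1)|\le g_0.
\]
For a yes-instance, the maximum modulus of \eqref{eq:err} on $\rho\Wc$ is $\rho\sqrt{1-\delta^2}$, and $|\omega|\le\rho$ there. Hence \eqref{eq:yes} is $\rho$-feasible.

For a no-instance, suppose that some policy is feasible. Take $\omega=\pm r$ and $\nu=-\Lambda u_1(0)$, with all other disturbances zero. This is well defined because $u_1(0)$ depends only on $\omega$. Feasibility at $\nu=0$ shows that $u_1(0)\in\rho\Pc$, so Lemma~\ref{lem:LC} gives $\|w\|_\Sigma^2\le r^2+\rho^2\chi\eps\le1$. For both signs, subsystem 2 observes $x_2(0)=x_2(1)=0$. Its input $u_2(1)$ must therefore lie within $g_0$ of both $r$ and $-r$, which is impossible.
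\end{proof}

\subsection{General Polyhedral Constraints}

Asymmetric constraints allow a nominal input to allocate tolerances among the other constraints. The last reduction uses this freedom.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(c)]
\emph{Constants.} Define
\[
c_1:=\frac{\rho}{1-\delta},\qquad c_2:=\frac{\rho\sqrt T+c_1}{1+\delta},\qquad r:=\frac{1-2\delta c_1\sqrt{T\eps}}{1+(1-\delta)\sqrt T}.
\]
At $\eps=0$, the ratio $rT/c_2$ tends to $(1+\delta)/((1-\delta)\rho)>1$ as $T\to\infty$. We can therefore fix a perfect square $T$, and then $\eps>0$, such that
\begin{equation}\label{eq:gap}
rT>c_2.
\end{equation}
Take a Label Cover instance for this $\eps$. Since $k$ is a power of two, there are mutually orthogonal vectors $f_1,\dots,f_k\in\{-1,1\}^k$.

\emph{Construction.} One subsystem has a scalar state, zero system matrices, and an input whose value at time $0$ we call $q$. In addition, each right vertex $\beta$ has a group of $k$ subsystems. Within a group, we suppress $\beta$ and write $x(t),w(t)\in\RR^k$ for its state and disturbance. Subsystem $i$ of the group has scalar state $x_i(t)$ and inputs $u_{i,a}(t)$, $a\in[k]$. The group evolves as
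\[
x(t+1)=\delta x(t)-2\delta\sum_af_a\,o_a(t)+w(t),\qquad o_a(t):=\frac1k\sum_if_a(i)\,u_{i,a}(t).
\]
Let $\Sigma=kI$ and $R=0$, and let the full disturbance be uniform on $\Wc$. We impose $q\in\Pc$ and, for every group, all $i,a\in[k]$, and $0\le t<T$,
\begin{equation}\label{eq:group}
\sum_bu_{i,b}(t)=x_i(t),\qquad|o_a(t)|\le c_1q_{\beta,a},\qquad\Big|\sum_{s=0}^{T-1}o_a(s)\Big|\le c_2q_{\beta,a}.
\end{equation}
These constraints are of the form \eqref{eq:con}.

\emph{Yes-instances.} Use $q=q^*$ and $u_{i,a}(t)=q^*_{\beta,a}x_i(t)$. The equality in \eqref{eq:group} holds. In each group, $o_a$ vanishes except for the selected label $a$. For that label, $o_a(t)=f_a^\top x(t)/k$. With $\omega(t):=f_a^\top w(t)/k$, we get
\[
o_a(0)=\omega(-1),\qquad o_a(t+1)=-\delta o_a(t)+\omega(t).
\]
On $\rho\Wc$, we have $\sum_t\omega(t)^2\le\rho^2$. Hence $|o_a(t)|\le c_1$, and
\[
(1+\delta)\Big|\sum_{t=0}^{T-1}o_a(t)\Big|=\Big|\sum_{t=-1}^{T-2}\omega(t)+\delta o_a(T-1)\Big|\le\rho\sqrt T+c_1.
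\]
The policy is therefore $\rho$-feasible.

The closed-loop matrix of each group is $\delta$ times the reflection $I-2f_af_a^\top/k$. It follows that $\Phi_K=(I-\delta\Omega)^{-1}$ for a matrix $\Omega$ with $\|\Omega\|\le1$. For $G=(1-\delta^2)I$, we have
\[
I-G\Phi_K=\delta(\delta I-\Omega)(I-\delta\Omega)^{-1}.
\]
For every vector $v$,
\[
\|(I-\delta\Omega)v\|^2-\|(\delta I-\Omega)v\|^2=(1-\delta^2)\big(\|v\|^2-\|\Omega v\|^2\big)\ge0.
\]
Thus $\|I-G\Phi_K\|\le\delta$. As $\Sigma$ and $M$ are multiples of $I$, the defect is at most $\delta$.

\emph{No-instances.} Suppose that some policy in $\Gamma$ is feasible. Let $q\in\Pc$ be the input of the first subsystem when its initial state is zero. By Lemma~\ref{lem:LC}, some right vertex $\beta$ has $\|q_\beta\|^2\le\eps$. Set all disturbances outside its group to zero. For $a\in[k]$ and a sign $\sigma\in\{-1,1\}$, define the disturbance of the group by $w(-1)=\sigma rf_a$, $w(T-1)=0$, and
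\[
w(t)=\sigma r(1-\delta)f_a+2\delta\sum_bf_b\,o_b(t),\qquad0\le t\le T-2.
\]
The recursion is well defined because $o_b(t)$ depends only on $w(-1),\dots,w(t-1)$. It yields $x(t)=\sigma rf_a$ for $0\le t<T$.

We show by induction that every truncation of this disturbance, continued by zeros, lies in $\Wc$. The truncation after index $-1$ does, because $0<r\le1$. Suppose that the truncation after index $t-1$ does. Feasibility and causality give $|o_b(s)|\le c_1q_{\beta,b}$ for all $s\le t$. By orthogonality, $\|\sum_bf_bo_b(s)\|\le c_1\sqrt{k\eps}$ for these $s$. The truncation after index $t$ therefore has norm at most
\[
\sqrt k\,\big(r+r(1-\delta)\sqrt T+2\delta c_1\sqrt{T\eps}\big)=\sqrt k.
\]
This completes the induction, so \eqref{eq:group} holds for each of these $2k$ disturbances.

Under disturbance $(a,\sigma)$, subsystem $i$ observes the constant history $\sigma f_a(i)r$. Let $d_{i,b}(t)$ be its input $u_{i,b}(t)$ on the constant history $r$, minus the same input on the constant history $-r$. Both histories occur, so the equality in \eqref{eq:group} gives $\sum_bd_{i,b}(t)=2r$. Since $f_a(i)^2=1$, the values of $o_a(t)$ under $(a,1)$ and $(a,-1)$ differ by $\frac1k\sum_id_{i,a}(t)$. The last constraint in \eqref{eq:group} now gives
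\[
\frac1k\sum_{t=0}^{T-1}\sum_id_{i,a}(t)\le2c_2q_{\beta,a}\qquad\text{for every }a.
\]
Summing over $a$ and using $\|q_\beta\|_1\le1$, we obtain $2rT\le2c_2$. This contradicts \eqref{eq:gap}.
\end{proof}

\section{Conclusion}

Placing the contract on a signal that determines both the closed-loop trajectory and the disturbance leads to semidefinite programs whose conservatism can be bounded in advance. Relative to affine policies with defect at most $\delta<1$ and the stated constraint margins, the cost increases by a factor of at most $1/(1-\delta^2)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method achieves a smaller factor or needs a smaller margin. The guarantees concern affine comparison policies over a finite horizon. They do not bound the gap between affine and nonlinear policies.

\begin{thebibliography}{99}

\bibitem{HoChu} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems---Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~17, 1972.

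\bibitem{Witsenhausen} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, 1968.

\bibitem{Tsitsiklis} J.~N. Tsitsiklis and M.~Athans, ``On the complexity of decentralized decision making and detection problems,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.

\bibitem{Trodden} P.~A. Trodden and J.~M. Maestre, ``Distributed predictive control with minimization of mutual disturbances,'' \emph{Automatica}, vol.~77, 2017.

\bibitem{Darivianakis} G.~Darivianakis, A.~Georghiou, and J.~Lygeros, ``Decentralized decision making for networks of uncertain systems,'' arXiv:1803.07660, 2018.

\bibitem{Ghasemi} K.~Ghasemi, S.~Sadraddini, and C.~Belta, ``Compositional synthesis for linear systems via convex optimization of assume-guarantee contracts,'' arXiv:2208.01701, 2022.

\bibitem{LB} W.~Lin and E.~Bitar, ``Decentralized control of constrained linear systems via assume-guarantee contracts,'' in \emph{Proc. American Control Conf.}, 2020, arXiv:2004.03262.

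\bibitem{LB2} W.~Lin and E.~Bitar, ``Design of robust decentralized controllers via assume-guarantee contracts,'' arXiv:2012.03328, 2020.

\bibitem{LBrelax} W.~Lin and E.~Bitar, ``A convex information relaxation for constrained decentralized control design problems,'' arXiv:1708.03991, 2017.

\bibitem{FK} L.~Furieri and M.~Kamgarpour, ``Robust distributed control beyond quadratic invariance,'' arXiv:1803.05528, 2018.

\bibitem{SI} L.~Furieri, Y.~Zheng, A.~Papachristodoulou, and M.~Kamgarpour, ``Sparsity invariance for convex design of distributed controllers,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, 2020, arXiv:1906.06777.

\bibitem{MWA} N.~Matni, Y.-S. Wang, and J.~Anderson, ``Scalable system level synthesis for virtually localizable systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017.

\bibitem{SLS} J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni, ``System level synthesis,'' \emph{Annu. Rev. Control}, vol.~47, 2019, arXiv:1904.01634.

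\bibitem{DTF} K.~Dvijotham, E.~Todorov, and M.~Fazel, ``Convex structured controller design,'' arXiv:1309.7731, 2013.

\bibitem{Shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' arXiv:2204.05551, 2022.

\bibitem{Zhou} C.~Zhou and J.~Matias, ``Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis,'' arXiv:2610.11699, 2026.

\bibitem{OBG} M.~C. de~Oliveira, J.~Bernussou, and J.~C. Geromel, ``A new discrete-time robust stability condition,'' \emph{Syst. Control Lett.}, vol.~37, 1999.

\bibitem{KK} A.~Karimi and C.~Kammer, ``A data-driven approach to robust control of multivariable systems by convex optimization,'' \emph{Automatica}, vol.~85, 2017.

\bibitem{CC} A.~Charnes and W.~W. Cooper, ``Programming with linear fractional functionals,'' \emph{Naval Res. Logist. Quart.}, vol.~9, 1962.

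\bibitem{BR} M.~Bellare and P.~Rogaway, ``The complexity of approximating a nonlinear program,'' \emph{Math. Program.}, vol.~69, 1995.

\bibitem{Brieden} A.~Brieden, ``Geometric optimization problems likely not contained in APX,'' \emph{Discrete Comput. Geom.}, vol.~28, 2002.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.

\bibitem{Raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, 1998.

\end{thebibliography}

\end{document}
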